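# Short Proofs of Rank Bounds for the Semidefinite Relaxation of Optimal Power Flow on Cycles and Weakly-Cyclic Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **Mahboubi and Lavaei showed that the semidefinite programming (SDP) relaxation of optimal power flow (OPF) on a weakly-cyclic network has a solution of rank at most 2. Their theorem assumes that total reactive power is minimized, that line limits bound voltage differences, and that reactive generation has no lower bounds (nor active generation, in the lossy case). We prove it by a direct construction that uses only orthogonal projection and the Cauchy–Schwarz inequality. The proof needs no duality or strict feasibility, and it covers every nondecreasing cost. We also reprove their exactness theorems under the original hypotheses. The results for triangles with a common resistance-to-reactance ratio, for lossless 4-cycles without line limits, and for lossless odd cycles whose multiplier fits the cycle, each with its prescribed objective and generation bounds, follow from one null-vector argument.**

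## I. Introduction

The optimal power flow problem asks for bus voltages that meet the operating limits of a power network at least cost. Its constraints are linear in the rank-1 matrix $VV^*$ formed from the voltages. Dropping the rank condition gives an SDP, and a rank-1 solution of this SDP yields a global optimum of OPF [1]. It is therefore useful to know which networks admit SDP solutions of small rank.

For radial networks, the authors in [2], [3] prove exactness by duality, under sign conditions on the constraints. A simpler primal argument is given in [4] and presented in [5, Theorem 1]: it chooses the voltage phases one line at a time. The paper [4] also obtains low-rank solutions of real-valued problems on weakly-cyclic graphs. Exactness for weakly-cyclic networks whose cycles are triangles is proved in [6], under conditions on the generation bounds and line limits. The recent work [7] assembles rank-1 solutions of real problems from exact subproblems. For cycles of arbitrary size, Mahboubi and Lavaei [8] prove a rank-2 theorem for weakly-cyclic networks, together with five exactness theorems.

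We take the rank-2 theorem, [8, Theorem 1], as the main result of that paper. Its proof computes the Lagrange multiplier matrix, determines signs separately in the lossless and lossy cases, and combines strict feasibility and complementary slackness with a nonzero minor of order $n-2$. It then adapts this argument to several cycles and glues the resulting factorizations. Our proof replaces all these steps by one observation: *a cycle with one bus removed is a path*. One coordinate reproduces all inner products with the removed bus, and a second handles the path by the phase choice of [4]. Splitting off one vertex at the cost of one dimension is a familiar device in matrix completion [9]. The contribution here is to combine the two devices, and we know of no earlier proof of the theorem that avoids duality. We also prove the other five theorems of [8], without computing a Lagrangian or a determinant.

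Section II sets up the model, and Section III introduces its relaxation. Section IV proves the rank-2 theorem and then the exactness theorems. Section V concludes.

## II. Optimal Power Flow

### A. Notations and Definitions

We write $\mathbf i$ for the imaginary unit, $\bar z$ for the complex conjugate and $(\cdot)^*$ for the conjugate transpose. The inner product $\langle\cdot,\cdot\rangle$ is linear in its first argument. The $n\times n$ Hermitian matrices form the space $\mathbf H^n$, and $\mathbf H^n_+$ is its positive semidefinite cone.

**Definition 1.** A matrix $\mathbf A\in\mathbf H^n$ *fits* a graph if its nonzero off-diagonal entries occur exactly at the edges.

**Definition 2.** A connected graph is *weakly-cyclic* if no edge lies on two cycles. Its blocks are then edges and cycles. It can therefore be grown from one vertex by repeatedly attaching an edge or a cycle that shares exactly one vertex with the part already built.

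### B. Optimal Power Flow

A network is a connected graph with buses $\mathcal N=\{1,\dots,n\}$ and lines $\mathcal L$. As in [8], the conjugate admittance of a line $(l,m)$ is $g_{lm}+\mathbf i b_{lm}$ in both directions, with $g_{lm}\ge0$ and $b_{lm}>0$. The network is *lossless* if every $g_{lm}$ is zero, and *lossy* otherwise.

Bus $k$ has a given load $P_{D_k}+\mathbf iQ_{D_k}$. For $\mathbf W\in\mathbf H^n$, define the line flows and the generation by

$$S_{lm}=(W_{ll}-W_{lm})(g_{lm}+\mathbf ib_{lm}),\qquad P_{G_k}+\mathbf iQ_{G_k}=P_{D_k}+\mathbf iQ_{D_k}+\sum_{m:\,(k,m)\in\mathcal L}S_{km}. \tag{1}$$

Let $\Pi\subseteq\mathbf H^n$ be the polyhedron defined by the following constraints on all buses and lines:

$$P_k^{min}\le P_{G_k}\le P_k^{max},\qquad Q_k^{min}\le Q_{G_k}\le Q_k^{max}, \tag{2a}$$

$$(V_k^{min})^2\le W_{kk}\le (V_k^{max})^2, \tag{2b}$$

$$W_{ll}+W_{mm}-2\,\mathrm{Re}\,W_{lm}\le(\Delta V_{lm}^{max})^2. \tag{2c}$$

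The bounds in (2b) are finite, and the others may be infinite. The OPF problem minimizes

$$f(\mathbf W)=\sum_{k\in\mathcal N}f_k(P_{G_k},Q_{G_k})$$

over the matrices $\mathbf W=VV^*\in\Pi$ with $V\in\mathbb C^n$.

## III. Convex Relaxation

The SDP relaxation is

$$\min\{f(\mathbf W):\ \mathbf W\in\Pi\cap\mathbf H^n_+\}. \tag{3}$$

We assume throughout that (3) has a solution. By compactness, this holds whenever (3) is feasible and $f$ is continuous. The relaxation is *exact* if it has a solution of rank at most 1.

Off-diagonal entries of $\mathbf W$ that do not correspond to lines appear neither in (2) nor in $f$. For a line $(l,m)$, let $\mathbf R_{lm}$ have ones in positions $(l,m)$ and $(m,l)$ and zeros elsewhere. By (1), adding a real multiple $\delta\mathbf R_{lm}$ to $\mathbf W$ has the effect

$$P_{G_k}\mapsto P_{G_k}-\delta g_{lm},\qquad Q_{G_k}\mapsto Q_{G_k}-\delta b_{lm}\qquad(k=l,m). \tag{4}$$

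It also subtracts $2\delta$ from the left side of (2c) for that line. Nothing else in (2) changes.

## IV. Convex Relaxation for Cyclic Networks

By (4), raising the real part of a line entry can only reduce generation. We first show that such raises are enough to reach rank 2.

**Lemma 1.** *Consider a weakly-cyclic network and any $\mathbf W\in\mathbf H^n_+$. There is a matrix $\mathbf U\in\mathbf H^n_+$ of rank at most 2, with the same diagonal as $\mathbf W$, such that $U_{lm}-W_{lm}$ is real and nonnegative for every line $(l,m)$.*

*Proof:* Write $W_{lm}=\langle v_l,v_m\rangle$ with $v_k\in\mathbb C^n$. We choose vectors $u_k\in\mathbb C^2$ with $\|u_k\|=\|v_k\|$ and set $U_{lm}=\langle u_l,u_m\rangle$. Grow the network as in Definition 2, giving the first bus any vector of the correct length.

Suppose that an edge or a cycle is attached at a bus $r$ for which $u_r$ is already chosen. The new buses form a path. Take a unit vector $e\in\mathbb C^2$ orthogonal to $u_r$. For each new bus $k$, write $v_k=c_kv_r+w_k$ with $w_k\perp v_r$, and put

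$$u_k=c_ku_r+z_ke,\qquad |z_k|=\|w_k\|.$$

Whatever the phases of the numbers $z_k$, this preserves all lengths and all inner products with bus $r$. For two new buses $l$ and $m$,

$$U_{lm}-W_{lm}=z_l\bar z_m-\langle w_l,w_m\rangle. \tag{5}$$

Choose the phases in order along the path, the first one arbitrarily. Let $m$ follow $l$. As the phase of $z_m$ varies, $z_l\bar z_m$ traces the circle of radius $\|w_l\|\|w_m\|$ about the origin. By the Cauchy–Schwarz inequality, $\langle w_l,w_m\rangle$ lies on or inside this circle. Move horizontally to the right from $\langle w_l,w_m\rangle$ until the circle is met, and let $z_l\bar z_m$ be that point. Then (5) is real and nonnegative. ■

**Theorem 1** ([8, Theorem 1], where $f=\sum_kQ_{G_k}$). *Consider a weakly-cyclic network with $Q_k^{min}=-\infty$ and $f_k$ nondecreasing in $Q_{G_k}$ for every $k$. Problem (3) has a solution of rank at most 2 in each of the following cases:*

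*a) The network is lossless.*

*b) The network is lossy, and for every $k$ we have $P_k^{min}=-\infty$ and $f_k$ is also nondecreasing in $P_{G_k}$.*

*Proof:* Apply Lemma 1 to a solution $\mathbf W$. Passing from $\mathbf W$ to $\mathbf U$ keeps the diagonal. By (4), it increases no $P_{G_k}$, no $Q_{G_k}$ and no left side of (2c). In the lossless case it leaves every $P_{G_k}$ unchanged. Hence $\mathbf U$ is feasible and $f(\mathbf U)\le f(\mathbf W)$. ■

This completes the proof of the main theorem. The proof in [8] invokes strict feasibility, which the hypotheses do not guarantee: for example, $\Delta V^{max}_{lm}=0$ makes every feasible matrix singular. The construction above covers these instances as well.

We turn to the exactness theorems. On a single cycle, number the buses consecutively modulo $n$ and write $b_k=b_{k,k+1}$. The next lemma is implicit in the determinant identity [8, (39)], and its case of odd $n$ and imaginary off-diagonal entries is contained in [2, Lemma 8]. We prove it by the absolute-value argument familiar from Perron–Frobenius theory.

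**Lemma 2.** *Let $n\ge3$, and let the off-diagonal entries of $\mathbf A\in\mathbf H^n_+$ vanish outside the edges of the $n$-cycle. Put $a_k=-A_{k,k+1}$. If $a_1\cdots a_n\notin(-\infty,0]$, then $\dim\ker\mathbf A\le1$.*

*Proof:* Conjugation by a diagonal unitary matrix preserves $a_1\cdots a_n$. Choosing its entries in turn, we may assume $a_1,\dots,a_{n-1}>0$, so that $a_n\notin(-\infty,0]$.

It suffices to show that $\mathbf Az=0$ and $z_n=0$ imply $z=0$. Put $x_k=|z_k|$. Since $z_n=0$, the entry $a_n$ contributes to neither $x^*\mathbf Ax$ nor $z^*\mathbf Az$, and so $0\le x^*\mathbf Ax\le z^*\mathbf Az=0$. Thus $\mathbf Ax=0$, that is,

$$a_kx_{k+1}=A_{kk}x_k-\bar a_{k-1}x_{k-1}\qquad\text{for all }k. \tag{6}$$

For $k=n$ this gives $a_nx_1=-a_{n-1}x_{n-1}\le0$, which forces $x_1=0$. Starting from $x_n=x_1=0$, the recurrence (6) gives $x=0$. ■

Suppose that $f$ is affine. A *multiplier* for a solution $\mathbf W$ of (3) is a matrix $\mathbf A\in\mathbf H^n_+$ such that $\mathbf{AW}=0$ and $\mathbf W$ minimizes $f(\mathbf X)-\mathrm{trace}(\mathbf{AX})$ over $\mathbf X\in\Pi$. The standard multiplier theorem [10, Section 8.3] states that a multiplier exists if $\Pi$ contains a positive definite matrix. A routine limiting argument lets us assume this condition.

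**Lemma 3.** *Fix the network, an affine objective, and the set of bounds that are infinite. If (3) is exact for all values of the finite bounds for which $\Pi$ contains a positive definite matrix, then it is exact whenever it is feasible.*

*Proof:* Let $\mathbf W$ be a solution and $\varepsilon>0$. The polyhedron $\Pi+\varepsilon\mathbf I$ arises by shifting the finite bounds, and it contains the positive definite matrix $\mathbf W+\varepsilon\mathbf I$. It therefore contains some $\mathbf W_\varepsilon\in\mathbf H^n_+$ of rank at most 1 with $f(\mathbf W_\varepsilon)\le f(\mathbf W+\varepsilon\mathbf I)$. By (2b), these matrices stay bounded as $\varepsilon\to0$. Any limit point solves (3) and has rank at most 1. ■

No formula for the multiplier is needed. Its definition gives

$$\mathrm{trace}(\mathbf{AD})\le f(\mathbf W+\mathbf D)-f(\mathbf W)\qquad\text{whenever }\mathbf W+\mathbf D\in\Pi. \tag{7}$$

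If $l\ne m$ are not adjacent, then $W_{lm}$ can be varied freely, so (7) gives $A_{lm}=0$. On a cycle, $\mathbf A$ thus has the pattern required in Lemma 2. Since $\mathbf{AW}=0$, we obtain

$$a_1\cdots a_n\notin(-\infty,0]\quad\Longrightarrow\quad\mathrm{rank}(\mathbf W)\le1. \tag{8}$$

We test (7) with the matrices $\mathbf R_{k,k+1}$ and with the Hermitian matrix $\mathbf C$ whose only nonzero entries are $C_{k,k+1}=\mathbf i/b_k=-C_{k+1,k}$. They satisfy

$$\mathrm{trace}(\mathbf{AR}_{k,k+1})=-2\,\mathrm{Re}\,a_k,\qquad \mathrm{trace}(\mathbf{AC})=-2\sum_k\frac{\mathrm{Im}\,a_k}{b_k}. \tag{9}$$

Suppose that $g_{lm}/b_{lm}$ has the same value $\rho$ on all lines. Adding $\mathbf C$ to $\mathbf W$ then changes $S_{k,k+1}$ by $1-\mathbf i\rho$ and $S_{k,k-1}$ by the opposite amount. So $\pm\mathbf C$ only circulates power around the cycle, and it changes nothing in (2) or in $f$.

**Theorem 2** ([8, Theorem 2]). *Consider a cycle of size 3 on which $g_{lm}/b_{lm}$ is constant. If $f=\sum_kQ_{G_k}$ and $P_k^{min}=Q_k^{min}=-\infty$ for every $k$, then (3) is exact.*

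*Proof:* By Lemma 3, we may take a solution that has a multiplier. By (4) and (9), the choices $\mathbf D=\mathbf R_{k,k+1}$ and $\mathbf D=\pm\mathbf C$ in (7) give

$$\mathrm{Re}\,a_k\ge b_k>0,\qquad\sum_k\frac{\mathrm{Im}\,a_k}{b_k}=0. \tag{10}$$

We finish by summing angles, as in [8]. The three angles $\theta_k=\arg a_k$ lie in $(-\pi/2,\pi/2)$, and they are neither all positive nor all negative. Hence $|\theta_1+\theta_2+\theta_3|<\pi$, and (8) applies. ■

**Theorem 3** ([8, Theorem 3]). *Consider a lossless cycle of size 4 without the constraints (2c). If $f=\sum_kQ_{G_k}$, and $Q_k^{min}=-\infty$ and $Q_k^{max}=+\infty$ for every $k$, then (3) is exact.*

*Proof:* Obtain (10) as before. Now $\mathbf D=-\mathbf R_{k,k+1}$ is allowed too, so $\mathrm{Re}\,a_k=b_k$. The angles $\theta_k=\arg a_k\in(-\pi/2,\pi/2)$ therefore satisfy $\sum_k\tan\theta_k=0$. The tangent is odd and increasing, so $\theta_j+\theta_k$ has the sign of $\tan\theta_j+\tan\theta_k$. It follows that $\theta_1+\theta_2$ and $\theta_3+\theta_4$ have opposite signs or both vanish. Each lies in $(-\pi,\pi)$, hence so does their sum, and (8) applies. ■

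**Theorem 4** ([8, Theorems 4 and 5]). *Consider any lossless network and $f=\sum_kf_k(Q_{G_k})$ with each $f_k$ nondecreasing. If $Q_k^{min}=-\infty$ and $P_k^{min}\le P_{D_k}\le P_k^{max}$ for every $k$, then (3) is exact.*

*Proof:* Given a solution $\mathbf W$, set $U_{lm}=\sqrt{W_{ll}W_{mm}}\ge\mathrm{Re}\,W_{lm}$. Then $\mathbf U\in\mathbf H^n_+$ has rank at most 1 and the same diagonal as $\mathbf W$. In a lossless network,

$$S_{lm}=b_{lm}\,\mathrm{Im}\,W_{lm}+\mathbf ib_{lm}(W_{ll}-\mathrm{Re}\,W_{lm}).$$

Replacing $\mathbf W$ by $\mathbf U$ thus gives $P_{G_k}=P_{D_k}$, and it increases no $Q_{G_k}$ and no left side of (2c). So $\mathbf U$ is a solution. ■

This substitution, familiar from [11], is the one used for [8, Theorem 5], and we include it for completeness. The separate duality proof of [8, Theorem 4] is unnecessary. That theorem is the special case of a cycle with $f=\sum_kQ_{G_k}$ and no bounds on active power.

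In the last theorem, a dual optimal matrix is given by hypothesis. The finite upper bounds in (2b) make the dual SDP strictly feasible, so there is no duality gap. That matrix is therefore a multiplier for every solution of (3).

**Theorem 5** ([8, Theorem 6]). *Consider a lossless cycle of odd size, with (2c) replaced by limits on the active flows $\mathrm{Re}\,S_{lm}$. Let $f=\sum_k\alpha_kP_{G_k}$ with $\alpha_k\in\mathbb R$, and let $Q_k^{min}=-\infty$ and $Q_k^{max}=+\infty$ for every $k$. If an optimal multiplier $\mathbf A$ fits the cycle, then every solution of (3) has rank at most 1.*

*Proof:* Adding $\pm\mathbf R_{k,k+1}$ changes only reactive powers, which are neither constrained nor priced. By (7) and (9), each $a_k$ is imaginary, and it is nonzero because $\mathbf A$ fits the cycle. A product of an odd number of nonzero imaginary numbers is not real, so (8) applies. ■

For this theorem alone, a parity argument can replace Lemma 2. By (6), a nonzero null vector $x\in\mathbb C^n$ with $x_n=0$ has $x_1\ne0$, so we may scale it to have $x_1=1$. Since the $a_k$ are imaginary, (6) makes $x_1,x_2,x_3,\dots$ alternately real and imaginary. After one turn around an odd cycle, $x_{n+1}=x_1=1$ would be imaginary, which is impossible.

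## V. Conclusions

The rank-2 theorem of Mahboubi and Lavaei follows from an elementary fact about Gram matrices. On a weakly-cyclic graph, any family of vectors can be replaced by vectors in $\mathbb C^2$ of the same lengths, so that each edge inner product changes by a nonnegative real number. Under the hypotheses of Theorem 1, this replacement preserves feasibility and does not increase the cost. Their exactness theorems follow, under the original hypotheses, either from one condition on the product of the multiplier entries around a cycle or from the square-root substitution.
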